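# MDR method with a growing number of folds: the range of the strong consistency criterion and exact almost sure rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulinski and Rakitko gave a criterion of almost sure convergence for cross-validated estimates of the prediction error, for finite-valued factors and a fixed number of folds. We determine exactly for which numbers of folds $K_N$ the underlying approximation holds for all prediction algorithms, given a finite-valued response, arbitrary nonconstant factors and consistent penalty estimates. Let $b_N=[N/K_N]$ be the fold size. The necessary and sufficient condition is $b_N\to\infty$ in the discrete case, and $\sum_Ne^{-\varepsilon b_N}<\infty$ for all $\varepsilon>0$ otherwise. For finite-valued factors and a known or balanced penalty, the criterion holds at every rate slower than $\sqrt{(K_N+\log\log N)/N}$, and this order cannot be improved in general. Under regularity conditions on $K_N$ we find the exact almost sure upper limit for the unregularized MDR estimate, allowing ties in the optimal forecast. When $K_N/\log\log N\to\infty$, an integral test determines the constant. For folds of constant size and a known penalty, a second test identifies the monotone regularizations that give strong consistency.

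*Keywords:* nonbinary response; error function; $K$-fold cross-validation; strong consistency; law of the iterated logarithm; Dvoretzky–Erdős test.

## 1. Introduction

In genetic association studies a response $Y$, such as the stage of a disease, is observed together with many factors $X_1,\dots,X_n$, and one looks for the few factors that matter. Multifactor dimensionality reduction (MDR), introduced by Ritchie et al. [21], compares collections of factors by their cross-validated prediction errors. Almost sure convergence of these estimates justifies making the comparisons simultaneously.

Bulinski and Rakitko [7], extending the binary case [4], proved a criterion for such convergence. In equivalent terms, their Theorem 1 says that the estimate tends to the error of a function $f$ if and only if the average true error of the fitted predictors does. The factors there take finitely many values and the number $K$ of folds is fixed. They also proved a central limit theorem for a regularized algorithm. Later work treats exchangeable arrays [8], stratified samples [6], continuous factors [20] and forward selection [5]. To our knowledge, $K$ remains fixed in all these results.

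The general theory of cross-validation allows $K$ to grow, but mostly concerns moments and limit laws. Asymptotic normality under stability assumptions is proved in [1,2], and $K$-fold estimates are compared with hold-out estimates in [3]. Nachum, Urbanke and Weinberger [17,18] obtain mean squared errors of order $\sqrt K/N$ for the majority rule and $K/N$ for the worst algorithms. Pintelas [19] proves sharp variance bounds for all algorithms. That ties and parity rules can defeat leave-one-out estimates has long been known [11,16]. These results do not determine the behavior along a single sequence of observations.

We strengthen Theorem 1 of [7] in two ways. First, we find the exact range of $K=K_N$ in which it holds for all algorithms, for an arbitrary law of the factors. For continuous factors and monotone fold sizes, the folds must grow faster than $\log N$. Second, for finite-valued factors we replace convergence by its exact almost sure rate. The constants show a new effect. Suppose that the penalty is known and $K_N$ is of order $(\log N)^c$. Then, however many cells have a tied optimal forecast, at most $2+[2/c]$ of them enter the upper limit.

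Section 2 contains notation and a lemma on fold averages. Section 3 proves the criterion (Theorem 1). Section 4 applies it to the MDR algorithm and treats folds of constant size (Theorem 2). Section 5 concerns the selection of factors. Section 6 gives the exact rates (Theorem 3).

## 2. Notation and auxiliary results

Let $X$ take values in a Borel set $\mathbb X\subset\mathbb R^n$ and $Y$ in $\mathbb Y=\{-m,\dots,m\}$, $m\ge1$. Fix a penalty $\psi:\mathbb Y\to\mathbb R_+$ with $\mathsf E\psi(Y)>0$, and let $\psi_*=\max\psi$. For measurable $f:\mathbb X\to\mathbb Y$ put
$$Err(f)=\mathsf E\,\psi(Y)|Y-f(X)|.$$
The observations $\xi^j=(X^j,Y^j)$ are independent copies of $(X,Y)$, with law $P$. We write $P_W$ for the empirical law of $(\xi^j)_{j\in W}$, and $Pg$, $P_Wg$ for integrals.

Let $K=K_N\in\{2,\dots,N\}$ be nonrandom and $b=b_N=[N/K]$. As in [7], the folds $S_1,\dots,S_{K-1}$ are consecutive blocks of length $b$, and $S_K$ consists of the remaining indices. Put $\overline S_k=\{1,\dots,N\}\setminus S_k$ and $P_k=P_{S_k}$. Then
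$$b\le\sharp S_K<b+K,\qquad Kb\ge N/2,\qquad \sharp\overline S_k\ge N/4 .$$

A *prediction algorithm* assigns, measurably, a function $\mathbb X\to\mathbb Y$ to every finite sample. It is *symmetric* if it ignores the order of the sample. Let $f_{N,k}$ be its output on $\overline S_k$, and let $\widehat\psi_{N,k}$ be estimates of $\psi$. The statistic [7, (14)] is
$$\widehat{Err}_N=\frac1K\sum_{k=1}^KP_k\big[\widehat\psi_{N,k}(Y)\,|Y-f_{N,k}(X)|\big].$$
We also put
$$R_N=\frac1K\sum_{k=1}^KErr(f_{N,k}),\qquad \pi_N=\frac1K\sum_{k=1}^KP_k\big|\widehat\psi_{N,k}(Y)-\psi(Y)\big|.$$

Two choices of penalty are standard. In both, $\widehat\psi_{N,k}=\widehat\psi(\cdot,S_k)$.

- **(P1)** The penalty is known, and $\widehat\psi(y,W)=\psi(y)$.
- **(P2)** The penalty is *balanced*: $\psi(y)=1/\mathsf P(Y=y)$ and $\widehat\psi(y,W)=1/P_W(Y=y)$, where $1/0:=0$.

For large $N$ set
$$\ell_N=\log\log N,\qquad \lambda_N=\ell_N/K,\qquad \rho_N=\sqrt{(K+\ell_N)/N}.$$
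Thus $\rho_N\to0$ if and only if $b_N\to\infty$. Asymptotic relations between random variables hold almost surely unless stated otherwise.

Let $e^1,e^2,\dots$ be bounded centered i.i.d. vectors in $\mathbb R^q$ with identity covariance, and let $T_N=e^1+\dots+e^N$. We use the following known results.

**(F1)** [14] On a suitable probability space there is a standard Brownian motion $B$ with $T_{[t]}-B(t)=o(t^{1/4})$.

**(F2)** [10,13] If $q\le2$, then $\|T_N\|\le1$ infinitely often. If $q\ge3$ and $h(t)\downarrow0$, then $\liminf\|B(t)\|/(\sqrt t\,h(t))$ equals $\infty$ or $0$ according as $\int^\infty h(t)^{q-2}t^{-1}dt$ converges or diverges.

**(F3)** [15] If $q=1$ and $\varphi_N>0$ is nondecreasing, then $T_N>\varphi_N\sqrt N$ infinitely often with probability $0$ or $1$ according as $\sum\varphi_NN^{-1}e^{-\varphi_N^2/2}$ converges or diverges.

**(F4)** [22] The functions $T_{[Nt]}/\sqrt{2N\ell_N}$, $t\in[0,1]$, are relatively compact in the uniform norm. Their limit points are the absolutely continuous $h$ with $h(0)=0$ and $\int_0^1\|h'\|^2\le1$.

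Let $\bar e_W$ be the average of $e^j$ over $W$, and put
$$Z_k=\sqrt b\,\bar e_{S_k},\qquad s_N=T_N/\sqrt b .$$
Denote by $\gamma$ the standard Gaussian law on $\mathbb R^q$ and by $H(\mu)$ the relative entropy of $\mu$ with respect to $\gamma$.

**Lemma 1.** *With probability one:*

*(a) $\sum_k\|Z_k\|^2\le C(K+\ell_N)$ for all large $N$, where $C$ is nonrandom;*

*(b) if $\lambda_N\to\infty$, then $\limsup\sum_k\|Z_k\|^2/(2\ell_N)\le1$;*

*(c) if $b\to\infty$, $K\to\infty$ and $\lambda_N\to\lambda\in[0,\infty)$, then every weak limit point $\mu$ of $K^{-1}\sum_k\delta_{Z_k}$ satisfies $H(\mu)\le\lambda$.*

**Proof.** Write $\Lambda(\chi)=\log\int e^\chi d\gamma$. By the Donsker–Varadhan formula, $H(\mu)=\sup_\chi(\int\chi\,d\mu-\Lambda(\chi))$, and a fixed countable family of bounded Lipschitz functions $\chi$ suffices. So (c) follows if, for each such $\chi$,
$$\limsup K^{-1}\sum_k\chi(Z_k)\le\Lambda(\chi)+\lambda.\tag{1}$$

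First consider those $N$ for which $K>\log^2N$. The $Z_k$ are independent, and Hoeffding's inequality gives $\mathsf Ee^{a\|Z_k\|^2}\le2$ for some $a>0$. Hence $\mathsf P(\sum\|Z_k\|^2>K/a)\le(2/e)^K$, which is summable in $N$. This gives (a). If $b\to\infty$, Hoeffding's inequality and the central limit theorem give $K^{-1}\sum\chi(Z_k)\to\int\chi\,d\gamma\le\Lambda(\chi)$. This gives (1).

Now let $K\le\log^2N$. The vectors
$$G_k(t,K)=\sqrt{K/t}\,\big(B(kt/K)-B((k-1)t/K)\big),\qquad k\le K,$$
are independent with law $\gamma$. The endpoints of $S_k$ differ from $(k-1)N/K$ and $kN/K$ by at most $K$. The factors $\sqrt b/\sharp S_k$ and $1/\sqrt b$ equal $\sqrt{K/N}\,(1+O(K^2/N))$. So (F1) yields
$$\sum_k\|Z_k-G_k(N,K)\|+\Big\|s_N-\sum_kG_k(N,K)\Big\|\to0.\tag{2}$$

For integers $i\ge3$ and $K\ge2$, put $u=K+\lceil\log i\rceil$ and divide $[2^i,2^{i+1}]$ into $u^4$ equal parts. The probability that $B$ oscillates by more than $2^{i/2}/u$ on some subinterval of $[0,2^{i+1}]$ of length $2^iu^{-4}$ is at most $Cu^4e^{-cu^2}$. This is summable over $(i,K)$. Let $N\in[2^i,2^{i+1}]$ and let $t$ be the nearest grid point. By the Borel–Cantelli lemma and the law of the iterated logarithm,
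$$\max_k\|G_k(N,K)-G_k(t,K)\|=O\big(\sqrt K/u+u^{-4}\sqrt{K\log i}\big)\to0 .$$

Let $\Lambda(\chi)<\infty$ and $\delta>0$. At a given grid point $t$, the inequality
$$\sum_k\chi(G_k(t,K))\le K(\Lambda(\chi)+\delta)+(1+\delta)\log i$$
fails with probability at most $e^{-\delta K}i^{-1-\delta}$, by Markov's inequality. After multiplication by $u^4+1$ this is still summable over $(i,K)$. So for large $i$ the inequality holds for all $K$ and all grid points. Since $\log i=\ell_N+O(1)$, bounded Lipschitz functions $\chi$ give (1). The functions $\chi(z)=a\|z\|^2$, $a<1/2$, give (a) and (b). □

Applying (a) to a standardized indicator, we obtain, for every Borel set $A\subset\mathbb X\times\mathbb Y$,
$$\frac1K\sum_k|P_k(A)-P(A)|=O(\rho_N).\tag{3}$$
Under (P2) we have $|\widehat\psi_{N,k}(y)-\psi(y)|P_k(Y=y)\le|1-\psi(y)P_k(Y=y)|$ whenever $\mathsf P(Y=y)>0$. Hence $\pi_N=O(\rho_N)$ under both (P1) and (P2).

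## 3. Criterion of strong consistency for a varying number of folds

Let $\mathbb X_c=\{x:\mathsf P(X=x)=0\}$. We call the model *discrete* if $\mathsf E\psi(Y)\mathbb I\{X\in\mathbb X_c\}=0$. Consider the condition
$$\begin{cases}b_N\to\infty&\text{if the model is discrete},\\ \sum_Ne^{-\varepsilon b_N}<\infty\ \text{ for every }\varepsilon>0&\text{otherwise}.\end{cases}\tag{4}$$

**Theorem 1.** *Assume that $X$ is not a.s. constant and that $\pi_N\to0$ a.s.*

*(i) If (4) holds, then $\widehat{Err}_N-R_N\to0$ a.s. for every prediction algorithm. Consequently, for every $f$,*
$$\widehat{Err}_N\to Err(f)\ \text{a.s.}\iff R_N\to Err(f)\ \text{a.s.}\tag{5}$$

*(ii) If (4) fails, there is a symmetric algorithm with values in $\{0,1\}$ for which $\limsup(\widehat{Err}_N-R_N)>0$ a.s.*

**Proof.** Put $D_k=(P_k-P)[\psi(Y)|Y-f_{N,k}(X)|]$, where $f_{N,k}$ is held fixed in the integration. Let $\bar D=K^{-1}\sum_kD_k$ and $c_0=2m\psi_*$. Then
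$$|\widehat{Err}_N-R_N-\bar D|\le2m\pi_N,\tag{6}$$
so it is enough to study $\bar D$.

(i) Conditionally on the training sample, Hoeffding's lemma gives $\mathsf Ee^{tD_k}\le\exp(t^2c_0^2/(8b))$. By convexity, as in [3], the same bound holds for $\bar D$. Thus $\mathsf P(|\bar D|>\delta)\le2\exp(-2b\delta^2/c_0^2)$, which settles the nondiscrete case.

In the discrete case choose a finite set $F\subset\mathbb X$ with $P[\psi(Y)\mathbb I\{X\notin F\}]<\delta$. Then
$$|D_k|\le c_0\sum_{x\in F,\,y\in\mathbb Y}|P_k(x,y)-P(x,y)|+2m(P_k+P)[\psi(Y)\mathbb I\{X\notin F\}].\tag{7}$$
By (3), $\limsup|\bar D|\le4m\delta$, and $\delta$ is arbitrary.

(ii) We construct an infinite set $\mathcal N$ on which $b_N=O(\log N)$, an algorithm, and events $A_N$, $N\in\mathcal N$, with two properties.

1. Almost surely, infinitely many $A_N$ occur.
2. On $A_N$, for $k<K$, the variable $D_k$ equals a function $D'_k$ of the $k$th fold alone. For each $N$ the $D_k'$ are i.i.d., $|D'_k|\le c_0$, and $\mathsf ED_k'\ge c$, where $c>0$ does not depend on $N$.

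This suffices. Indeed, $N/\log N=O(K)$ on $\mathcal N$, so by Hoeffding's inequality the average of the $D'_k$ exceeds $c/2$ for all large $N\in\mathcal N$. The last fold contributes $O(1/K)$. We define the algorithm only for samples of size $N-b_N$, $N\in\mathcal N$, and let it output $0$ otherwise.

*Discrete case.* There is an infinite set $\mathcal N$ on which $b_N$ equals a constant $b$. Choose an atom $x_0$ with $\mathsf E\psi(Y)\mathbb I\{X=x_0\}>0$, and put
$$g(x,y)=\mathbb I\{x=x_0\}\psi(y)(|y-1|-|y|).$$
The variable $g(X,Y)$ is not a.s. constant.

Consider the vector of the numbers of observations equal to $(x_0,y)$, $y\in\mathbb Y$, reduced modulo $b+1$. Let $A_N$ be the event that, for the whole sample, this vector takes a fixed most probable value $u_N$. Then $\mathsf P(A_N)\ge(b+1)^{-2m-1}$. Hence infinitely many $A_N$ occur with positive probability, and with probability one by the Hewitt–Savage law.

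The algorithm subtracts the vector of its training sample from $u_N$ and reads the result as counts in $\{0,\dots,b\}$. On $A_N$ these are the true counts in the test fold, so they determine $P_kg$. The algorithm predicts $1$ at $x_0$ if the value so computed exceeds $Pg$. In all other cases it predicts $0$. Then
$$D_k'=(P_k-P)[\psi(Y)|Y|]+(P_kg-Pg)^+ ,$$
and the mean of $D'_k$ is a positive constant.

*Nondiscrete case.* Fix $\varepsilon>0$ with $\sum e^{-\varepsilon b_N}=\infty$. Discard the $N$ with $b_N>(2/\varepsilon)\log N$, whose terms form a convergent series. Among the remaining $N$ with a common value of $N-b_N$, the numbers $b_N$ are distinct. Keep only the $N$ with the smallest $b_N$, which preserves at least the fraction $1-e^{-\varepsilon}$ of their sum. We obtain a set $\mathcal N$ on which $N-b_N$ is injective and $\sum_{\mathcal N}e^{-\varepsilon b_N}=\infty$.

Choose $y_0$ with $\psi(y_0)>0$ and $\theta=\mathsf P(X\in\mathbb X_c,Y=y_0)>0$. Call an observation *marked* if it lies in $\mathbb X_c\times\{y_0\}$. Order $\{0,1\}$ as $z_0,z_1$ so that $|y_0-z_1|=|y_0-z_0|+1$. Put
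$$g(y)=\psi(y)(|y-z_1|-|y-z_0|),\qquad M=M_N=\lceil\varepsilon b_N\rceil+M_0,\qquad M_0=\lceil4\psi_*/\psi(y_0)\rceil .$$
The law of $X$ for a marked observation has no atoms. So there are Borel maps $a_N:\mathbb X\to\{1,\dots,2M_N\}$, $N\in\mathcal N$, which are independent and uniformly distributed under this law. We set $a_N=2M_N$ outside $\mathbb X_c$ and call $a_N(x)$ the *address* of $x$.

The algorithm predicts $z_1$ at $x$ if $a_N(x)\le M$ and the training sample contains an odd number of marked observations with address $a_N(x)$. Otherwise it predicts $z_0$. Let $A_N$ be the event that each of the addresses $1,\dots,M$ receives an even number of marked observations from the whole sample.

Condition on which observations are marked, and let $N'$ be their number among the first $N$. The events $A_N$ are then independent. By Fourier inversion on $\{0,1\}^M$, their conditional probabilities are
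$$2^{-M}\sum_{I\subset\{1,\dots,M\}}(1-\sharp I/M)^{N'}\ge2^{-M}\ge2^{-M_0-1}e^{-\varepsilon b_N}.$$
The second Borel–Cantelli lemma gives property 1.

On $A_N$ the training sample and the test fold have the same parities at the addresses $1,\dots,M$. Define $D'_k$ by running the rule on the parities of the test fold. Put $r=1-\theta/M$. Among $p$ observations, the number of marked ones at a given address is odd with probability $(1-r^p)/2$. Hence, given that a point has address at most $M$, it receives the prediction $z_1$ with probability

- $(1+r^{b-1})/2$ if it is a marked point of the fold;
- $(1-r^{b-1})/2$ if it is an unmarked point of the fold;
- $(1-r^b)/2$ if it is independent of the fold.

Therefore
$$\begin{aligned}\mathsf ED_k'&=\frac{\psi(y_0)\theta}{2}\cdot\frac{r^{b-1}+r^b}2-\mathsf E\big[g(Y)\mathbb I\{Y\ne y_0,\ a_N(X)\le M\}\big]\frac{r^{b-1}-r^b}2\\&\ge r^{b-1}\Big(\frac{\psi(y_0)\theta}4-\frac{\psi_*\theta}{2M}\Big)\ge\frac{\psi(y_0)\theta}8\,e^{-2/\varepsilon},\end{aligned}$$
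where we used $r^{b-1}\ge(1-1/M)^b\ge e^{-2b/M}$. This is property 2. □

**Remark 1.** Let $\mathbb X$ be finite and $K$ fixed. Then (4) holds, and assumption [7, (15)] implies $\pi_N\to0$. Under [7, (17)], the sum in [7, (18)] equals $K(R_N-Err(f))$ for large $N$. So Theorem 1 of [7] is a special case of (5).

**Remark 2.** Without (4) the equivalence (5) itself can fail. Let $\psi\equiv1$, and let $Y$ be a fair sign independent of $X$. Every $\{0,1\}$-valued function has error $1$. For the algorithm in (ii), $R_N\equiv1$, while $\widehat{Err}_N$ does not tend to $1$.

**Remark 3.** For nondecreasing $b_N$, the second line of (4) is equivalent to $b_N/\log N\to\infty$, because $Ne^{-\varepsilon b_N}\le\sum_{i\le N}e^{-\varepsilon b_i}$. Betting on a sum modulo an integer is a familiar device in hat guessing games [9], and parity rules appear in [16,19]. The addresses are what lower the price of a successful bet to $e^{-\varepsilon b_N}$.

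Taking $F=\mathbb X$ in (7), and using (3) and (6), we get a rate.

**Corollary 1.** *Let $\mathbb X$ be finite and $\pi_N=O(\rho_N)$. Then $\widehat{Err}_N-R_N=O(\rho_N)$ a.s., uniformly over all choices of the functions $f_{N,k}$. Hence, if $c_N/\rho_N\to\infty$,*
$$\widehat{Err}_N-Err(f)=o(c_N)\ \text{a.s.}\iff R_N-Err(f)=o(c_N)\ \text{a.s.}$$

Section 6 shows that one cannot take $c_N=\rho_N$.

## 4. Applications

From now on $\mathbb X$ is finite, and (P1) or (P2) holds. For $x\in\mathbb X$, $z\in\mathbb Y$ and $-m<y\le m$, put
$$w_z(x)=\psi(z)P(x,z),\qquad L_y(x)=\sum_{z<y}w_z(x)-\sum_{z\ge y}w_z(x).$$
Define $\widehat w^W_z(x)=\widehat\psi(z,W)P_W(x,z)$ and $\widehat L^W_y(x)$ in the same way. Let $\varepsilon_N\ge0$ tend to zero. The optimal function and the MDR algorithm of [7] are
$$f(x)=-m+\sharp\{y:L_y(x)<0\},\qquad f_{N,k}(x)=-m+\sharp\{y:\widehat L_y^{\overline S_k}(x)+\varepsilon_N<0\}.$$
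The algorithm is *unregularized* if $\varepsilon_N\equiv0$. Ties are described by
$$\kappa(x)=\sharp\{y:L_y(x)=0\},\qquad \widehat H^W_x=\sum_{y:\,L_y(x)=0}\widehat L^W_y(x).$$

**Lemma 2.** *Almost surely, for all large $N$, one has $R_N=Err(f)$ and*
$$\widehat{Err}_N=\frac1K\sum_k\Big(\sum_{x,z}\widehat w^{S_k}_z(x)|z-f(x)|+\sum_x\widehat H^{S_k}_x\,\mathbb I\{\widehat H_x^{\overline S_k}+\kappa(x)\varepsilon_N<0\}\Big).\tag{8}$$

**Proof.** The difference $|z-y|-|z-y+1|$ equals $1$ for $z<y$ and $-1$ for $z\ge y$. Hence, for any $h:\mathbb X\to\mathbb Y$,
$$\sum_z\widehat w^W_z(x)\big(|z-h(x)|-|z-f(x)|\big)=\sum_y\widehat L^W_y(x)\big(\mathbb I\{h(x)\ge y\}-\mathbb I\{f(x)\ge y\}\big),$$
and the same holds without hats. Both $L_y$ and $\widehat L_y^W$ are nondecreasing in $y$. So $f(x)\ge y$ means $L_y(x)<0$, and similarly for $f_{N,k}$.

Each $\overline S_k$ consists of at most two intervals and has at least $N/4$ elements. The law of the iterated logarithm gives
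$$\max_k\|P_{\overline S_k}-P\|=O\big(\sqrt{\ell_N/N}\big).\tag{9}$$
Thus for $h=f_{N,k}$ and large $N$, only the $y$ with $L_y(x)=0$ contribute to the identity above. Its version without hats gives $Err(f_{N,k})=Err(f)$.

If $L_y(x)=L_{y'}(x)=0$ and $y<y'$, then $w_z(x)=0$ for $y\le z<y'$. Hence also $\widehat w^W_z(x)=0$ a.s. for these $z$. So all terms of $\widehat H_x^W$ are equal, and (8) follows. □

By Corollary 1, $\widehat{Err}_N-Err(f)=O(\rho_N)$. In particular the MDR estimate is strongly consistent whenever $b_N\to\infty$.

To go further we introduce the influence functions of $\widehat w_z^W(x)$:
$$\iota_{x,z}=\begin{cases}\psi(z)\mathbb I\{X=x,Y=z\}-w_z(x)&\text{under (P1)},\\ \psi(z)\mathbb I\{Y=z\}\big(\mathbb I\{X=x\}-w_z(x)\big)&\text{under (P2)}.\end{cases}$$
Put
$$V=\sum_{x,z}|z-f(x)|\,\iota_{x,z},\qquad \eta_x=\sum_{y:\,L_y(x)=0}\Big(\sum_{z<y}\iota_{x,z}-\sum_{z\ge y}\iota_{x,z}\Big),\qquad\sigma_x^2=\mathsf E\eta_x^2.$$
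These variables are centered. The set of *tied cells* is $\mathbb T=\{x:\sigma_x>0\}$. Under (P1) we have $\widehat H^W_x=P_W\eta_x$ and $|\eta_x|=\kappa(x)\psi(Y)\mathbb I\{X=x\}$ a.s.

The next theorem treats folds of constant size, including leave-one-out.

**Theorem 2.** *Assume (P1), and let $b_N=b$ for all large $N$. If $\mathbb T=\varnothing$, then $\widehat{Err}_N\to Err(f)$ a.s.*

*Let $\mathbb T\neq\varnothing$ and $\tau=\max_{x\in\mathbb T}\sigma_x/\kappa(x)$. Suppose that $\varepsilon_N=\varphi_N/\sqrt N\to0$, where $\varphi_N>0$ is nondecreasing. Then $\widehat{Err}_N\to Err(f)$ a.s. if and only if*
$$\sum_N\frac{\varphi_N}N\exp\Big(-\frac{\varphi_N^2}{2\tau^2}\Big)<\infty.\tag{10}$$
*If this series diverges, or if $\varepsilon_N\equiv0$, then $\limsup\widehat{Err}_N>Err(f)$ a.s.*

**Proof.** Let $U_{x,k}$ be the sum of the values of $\eta_x$ over $S_k$, and $T_x(N)$ their sum over the whole sample. For $k<K$, the indicator in (8) is that of the event
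$$U_{x,k}>u_x(N):=T_x(N)+\kappa(x)(N-b)\varepsilon_N .$$
For $k<K$ the $U_{x,k}$ are i.i.d. copies of a centered variable $U_x$ with finitely many values. The strong law of large numbers gives
$$\widehat{Err}_N-Err(f)=\sum_{x\in\mathbb T}F_x(u_x(N))+o(1),\qquad F_x(u)=b^{-1}\mathsf E\,U_x\mathbb I\{U_x>u\}.\tag{11}$$
This settles the case $\mathbb T=\varnothing$. Each $F_x$ is nonnegative and vanishes for $u\ge\max U_x$. It is bounded away from zero on $[\min U_x,\max U_x)$.

Suppose that (10) holds. Since $\varepsilon_N$ is bounded, (10) also holds for $\varphi_N-C/\sqrt N$ with any $C>0$. By (F3) applied to $-\eta_x/\sigma_x$, we have $T_x(N)/\kappa(x)+N\varepsilon_N\ge C$ for large $N$. So $u_x(N)\to\infty$ for all $x\in\mathbb T$, and (11) tends to zero.

In the remaining cases take $x$ with $\sigma_x/\kappa(x)=\tau$, and put $y_N=T_x(N)+\kappa(x)N\varepsilon_N$. Let $\eta^-<0<\eta^+$ be the extreme values of $\eta_x$. By (F3), $y_N<0$ infinitely often, and $\limsup y_N=\infty$. Since $N\varepsilon_N$ is nondecreasing, $y_{N+1}-y_N\ge\eta^-$.

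So $y_N$ crosses the level $\eta^+/2$ downwards infinitely often, each time landing in $[\eta^+/2+\eta^-,\eta^+/2]$. This interval lies inside $(\min U_x,\max U_x)$, and $u_x(N)-y_N\to0$. Now (11) gives the claim. □

**Remark 4.** For $\varepsilon_N=c\sqrt{\ell_N/N}$, condition (10) means $c>\sqrt2\,\tau$. Thus the requirement $\sqrt N\varepsilon_N\to\infty$, used in the central limit theorem of [7], does not ensure strong consistency of leave-one-out estimates.

## 5. Dimensionality reduction

For a collection of indices $\beta$, apply Section 4 with $X_\beta$ in place of $X$, and denote the resulting objects by $f^\beta$ and $\widehat{Err}^\beta_N$. A collection $\alpha$ is *significant* if the conditional law of $Y$ given $X$ depends only on $X_\alpha$. In that case $Err(f^\alpha)\le Err(f^\beta)$ for all $\beta$; see [7, (58)].

There are finitely many collections, so Corollary 1 and Lemma 2 give the following sharpening of [7, Theorem 2].

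**Corollary 2.** *Let $\alpha$ be significant and $b_N\to\infty$. Then a.s., for all $\beta$,*
$$\widehat{Err}^\alpha_N\le\widehat{Err}^\beta_N+O(\rho_N).$$
*For large $N$, every $\beta$ minimizing $\widehat{Err}^\beta_N$ among collections of the same size as $\alpha$ satisfies $Err(f^\beta)=Err(f^\alpha)$.*

**Example 1.** The conclusion can fail for leave-one-out. Let $\psi\equiv1$ and $\varepsilon_N\equiv0$. Let $X_1$ take the values $0,1,2$ with probabilities $1/2,3/8,1/8$. In these three cases let $Y$ be a fair sign, $1$ and $-1$, respectively. Let $X_2$ be independent of $(X_1,Y)$. Then $Err(f^{(1)})=1/2$ and $Err(f^{(2)})=3/4$.

The second factor has no tied cells, so $\widehat{Err}^{(2)}_N\to3/4$. For the first factor $\mathbb T=\{0\}$, and $\eta_0$ takes each of the values $\pm2$ with probability $1/4$. Hence $F_0(0)=1/2$. The walk $T_0(N)$ returns to zero infinitely often, and by (11) $\widehat{Err}_N^{(1)}$ tends to $1$ along these times. So the irrelevant factor is selected infinitely often.

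## 6. Exact almost sure rates

Choose an orthonormal basis of the centered functions in $L^2(P)$, and let $e^j\in\mathbb R^q$ be the vector of its values at $\xi^j$. Let $v$ and $v_x$ be the coordinate vectors of $V$ and $\eta_x$. Thus $\|v_x\|=\sigma_x$. For $J\subset\mathbb T$, let $\Pi_J$ be the orthogonal projection onto the span of $\{v_x:x\in J\}$, and let $\operatorname{rk}J$ be the dimension of this span. Put
$$\Phi(z,t)=\langle v,z\rangle+\sum_{x\in\mathbb T:\,\langle v_x,t\rangle<0}\langle v_x,z\rangle+\sum_{x\in\mathbb T:\,\langle v_x,t\rangle=0}\langle v_x,z\rangle^+ .$$
For a probability measure $\mu$ with mean $\bar\mu$, write $\Phi(\mu)=\int\Phi(z,\bar\mu)\,\mu(dz)$. Finally, set $\Delta_N=\widehat{Err}_N-Err(f)$.

**Theorem 3.** *Let $\mathbb X$ be finite and $\varepsilon_N\equiv0$. Assume either (P1) and $b_N\to\infty$, or (P2) and $b_N/\ell_N^2\to\infty$. The following relations hold a.s.*

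*(a) If $K$ is constant, then*
$$\limsup\sqrt{\frac N{2\ell_N}}\,\Delta_N=\sup\Big\{\frac1K\sum_k\Phi\Big(h_k,\sum_{i\ne k}h_i\Big):h_k\in\mathbb R^q,\ \sum_k\|h_k\|^2\le K\Big\}.$$

*(b) If $K\to\infty$ and $\lambda_N\to\infty$, then*
$$\limsup\sqrt{\frac N{2\ell_N}}\,\Delta_N=\sup\Big\{\Phi(\mu):\int\|z\|^2d\mu\le1\Big\}.$$

*(c) If $\lambda_N\to\lambda\in(0,\infty)$, then*
$$\limsup\sqrt{N/K}\,\Delta_N=\sup\{\Phi(\mu):H(\mu)\le\lambda\}.$$

*(d) If $\lambda_N\to0$ and $K_N$ is nondecreasing, then*
$$\limsup\sqrt{N/K}\,\Delta_N=\frac1{\sqrt{2\pi}}\max\Big\{\sum_{x\in J}\sigma_x:J\subset\mathbb T,\ \operatorname{rk}J\le d\Big\},$$
*where $d\le\infty$ is the supremum of the integers $j\ge2$ such that*
$$\sum_NN^{-1}K_N^{1-j/2}=\infty .$$

*(e) In cases (a)–(c),*
$$\liminf\sqrt{\frac N{2\ell_N}}\,\Delta_N=-\max_{J\subset\mathbb T}\Big\|v+\sum_{x\in J}v_x\Big\|.$$

**Proof.** Put $a_N=\sqrt{2\lambda_N}$ in cases (a) and (b), and $a_N=1$ in cases (c) and (d). Since $b\sim N/K$, the upper limits in question are those of $\Gamma_N=\sqrt b\,\Delta_N/a_N$.

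*Step 1. An expansion.* Uniformly in $W$,
$$\widehat w^W_z(x)-w_z(x)=P_W\iota_{x,z}+O(\|\bar e_W\|^2).$$
Under (P1) there is no remainder. Under (P2) the left side is a bounded function of $\bar e_W$ that is smooth near zero.

Insert this into (8). By Lemma 1(a), the remainders from the test folds contribute $O(\sqrt b\,\rho_N^2/a_N)=O(\rho_N)$ to $\Gamma_N$. Therefore
$$\Gamma_N=\frac1{Ka_N}\sum_k\Big(\langle v,Z_k\rangle+\sum_{x\in\mathbb T}\langle v_x,Z_k\rangle I_{x,k}\Big)+o(1),\tag{12}$$
where
$$I_{x,k}=\mathbb I\{\langle v_x,t_k\rangle+r_{x,k}<0\},\qquad t_k=b^{-1/2}\sum_{j\in\overline S_k}e^j .$$
Under (P1), $r_{x,k}=0$. Under (P2), (9) gives $\max|r_{x,k}|=O(\ell_N/\sqrt b)\to0$. For $k<K$ we have $t_k=s_N-Z_k$.

*Step 2. Proof of (a).* By (F4), the sequence $(Z_k/a_N)_{k\le K}$ is relatively compact, and its limit points fill the ball $\sum\|h_k\|^2\le K$. Along a subsequence converging to $h$, the vector $t_k/a_N$ tends to $h_k^*=\sum_{i\neq k}h_i$. If $\langle v_x,h_k^*\rangle\ne0$, its sign eventually determines $I_{x,k}$. Otherwise we bound the corresponding term by its positive part. This gives the upper bound.

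For the lower bound we may assume, by homogeneity, that $h$ lies in the open ball. The linear map $h\mapsto h^*$ is invertible. Let $h^\delta$ be the preimage of $h^*-\delta h$, so that $h^\delta=h+O(\delta)$. For small $\delta>0$, take a subsequence converging to $h^\delta$. Along it, eventually:

- $I_{x,k}=\mathbb I\{\langle v_x,h_k^*\rangle<0\}$ if $\langle v_x,h_k^*\rangle\neq0$;
- $I_{x,k}=\mathbb I\{\langle v_x,h_k\rangle>0\}$ if $\langle v_x,h_k^*\rangle=0$ and $\langle v_x,h_k\rangle\ne0$.

The other terms are $O(\delta)$. Hence $\limsup\Gamma_N\ge K^{-1}\sum_k\Phi(h_k,h_k^*)-O(\delta)$. Let $\delta\to0$.

*Step 3. Subsequential limits for $K\to\infty$.* Let $\mu_N$ be the empirical law of the vectors $Z_k/a_N$. By Lemma 1(a) its second moments are bounded. So $\|z\|$ is uniformly integrable, and the term $k=K$ in (12) is negligible. Every subsequence has a further subsequence along which
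$$\mu_N\to\mu\ \text{ weakly},\qquad\langle v_x,s_N\rangle/a_N\to\theta_x\in[-\infty,\infty],\quad x\in\mathbb T .$$
Along it the first term of (12) tends to $\langle v,\bar\mu\rangle$. The term of a cell $x$ tends to
$$\int\langle v_x,z\rangle\,\mathbb I\{\langle v_x,z\rangle>\theta_x\}\,\mu(dz),\tag{13}$$
provided that $\theta_x\in\{0,\pm\infty\}$ or $\mu\{\langle v_x,z\rangle=\theta_x\}=0$. In all cases its upper limit is at most $\int\langle v_x,z\rangle^+d\mu$.

*Step 4. Proof of (d).* Lemma 1(c) gives $\mu=\gamma$. So the limit of $\Gamma_N$ in Step 3 is
$$\frac1{\sqrt{2\pi}}\sum_{x\in\mathbb T}\sigma_x\exp\Big(-\frac{\theta_x^2}{2\sigma_x^2}\Big).\tag{14}$$
We claim that, for every $J\subset\mathbb T$,
$$\liminf\|\Pi_Js_N\|=\begin{cases}0,&\operatorname{rk}J\le d,\\ \infty,&\operatorname{rk}J>d.\end{cases}\tag{15}$$

If $\operatorname{rk}J\le2$, this follows from the first part of (F2), because $b\to\infty$. If $\operatorname{rk}J=j\ge3$, then $\Pi_JB$ is a standard $j$-dimensional Brownian motion. By (F2) with $h(t)=t^{-1/4}$, we have $\|\Pi_JB(t)\|/t^{1/4}\to\infty$. Hence $\|\Pi_JT_{[t]}\|\sim\|\Pi_JB(t)\|$ by (F1). Now (F2) with $h(t)=K_{[t]}^{-1/2}$ gives (15).

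By (15), along any subsequence as in Step 3 the set $\{x:|\theta_x|<\infty\}$ has rank at most $d$. Conversely, if $\operatorname{rk}J\le d$, there is a subsequence with $\theta_x=0$ for all $x\in J$. Together with (14), this proves (d).

*Step 5. Upper bounds in (b) and (c).* Here $K=O(\ell_N)$, so (2) applies and gives $s_N/(Ka_N)\to\bar\mu$. If $\langle v_x,\bar\mu\rangle\ne0$, then $\theta_x$ is infinite and has the same sign. By Step 3, the upper limit of $\Gamma_N$ along the subsequence is at most $\Phi(\mu)$. Parts (b) and (c) of Lemma 1 show that $\mu$ satisfies the stated constraint.

*Step 6. Lower bounds in (b) and (c).* It suffices to treat a fixed $\mu$ that satisfies the constraint strictly. Indeed, in (b) one can shrink $\mu$ slightly, and in (c) one can replace it by $(1-\delta)\mu+\delta\gamma$. Both operations multiply the mean by a positive number and change $\Phi(\mu)$ arbitrarily little.

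Let $J=\{x\in\mathbb T:\langle v_x,\bar\mu\rangle=0\}$ and $\Pi=\Pi_J$, so that $\Pi\bar\mu=0$. Let $G_1,\dots,G_K$ be independent with law $\gamma$, and let $\bar G$ be their average. Denote by $\nu$ the empirical law of the $G_k/a_N$, and by $\mathcal W$ the Wasserstein distance of order one. Fix $\delta>0$.

In case (c) put $Q=\mu$. In case (b) let $Q$ be the law of $a_N\zeta+G$, where $\zeta\sim\mu$ and $G\sim\gamma$ are independent. By convexity of entropy, $H(Q)\le\lambda_N\int\|z\|^2d\mu$ in case (b). So in both cases $KH(Q)\le c'\ell_N$ for large $N$, with some $c'<1$.

If the $G_k$ had law $Q$, the event $A=\{\mathcal W(\nu,\mu)<\delta\}$ would have probability tending to one. The entropy inequality
$$Q^{\otimes K}(A)\log\frac1{\gamma^{\otimes K}(A)}\le KH(Q)+\log2$$
therefore gives $\mathsf P(A)\ge(\log N)^{-c}$ for large $N$, with some $c<1$.

On $A$ we have $\|\Pi\bar G\|/a_N<\delta$. Hence $A$ is contained in the event $A'$ that the empirical law of the vectors $(G_k-\Pi\bar G)/a_N$ is within $2\delta$ of $\mu$. These vectors are jointly Gaussian with $\Pi\bar G$ and uncorrelated with it, so $A'$ is independent of $\Pi\bar G$. Also $\mathsf P(\|K\Pi\bar G\|<\delta)\ge c_\delta K^{-q/2}$ with $c_\delta>0$. It follows that, for large $N$,
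$$\mathsf P\Big(\mathcal W(\nu,\mu)<3\delta,\ \Big\|\Pi\sum_kG_k\Big\|<\delta\Big)\ge c_\delta K^{-q/2}(\log N)^{-c}.\tag{16}$$

Take $N=N_i=i^i$ and $G_k=G_k(N_i,K)$. Then $K=O(\log i)$, so the right sides of (16) form a divergent series in $i$. For large $i$ we have $N_{i-1}<N_i/K$. In $G_1$, replace the increment $B(N_{i-1})-B(0)$ by an independent copy, choosing these copies independently for different $i$.

The events in (16) then become independent and keep their probabilities. So infinitely many of them occur a.s. The change made to $G_1$ is a centered Gaussian vector whose coordinates have variance at most $2K/i$, and it tends to zero a.s.

Using (2) and letting $\delta\to0$, we obtain a.s. a subsequence along which $\mu_N\to\mu$ and $\Pi s_N\to0$. Along it $\theta_x=0$ for $x\in J$, and the other $\theta_x$ are as in Step 5. By (13), $\Gamma_N\to\Phi(\mu)$. Taking a maximizing sequence of measures $\mu$ proves (b) and (c).

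*Step 7. Proof of (e).* Fix $x\in\mathbb T$, and put $u_k=\langle v_x,Z_k\rangle$ and $S=\sum_ku_k$. Since $K=O(\ell_N)$, we have $t_k=\sum_{i\ne k}Z_i+o(1)$ uniformly in $k$. So $I_{x,k}=\mathbb I\{u_k>S+o(1)\}$.

If $S\ge0$, every $u_k$ with $I_{x,k}=1$ is at least $-o(1)$. If $S<0$, every $u_k$ with $I_{x,k}=0$ is at most $o(1)$. In both cases $K^{-1}\sum_ku_kI_{x,k}\ge\min(0,S/K)-o(1)$. Since $\lambda_N$ is bounded away from zero, (12) gives
$$\sqrt{\frac N{2\ell_N}}\,\Delta_N\ge\min_{J\subset\mathbb T}\Big\langle v+\sum_{x\in J}v_x,\ \frac{T_N}{\sqrt{2N\ell_N}}\Big\rangle-o(1).$$
By (F4), the lower limit is at least the value stated in (e).

Let $u=v+\sum_{x\in J}v_x$ have maximal norm. If $u=0$, then $v=0$ and $\mathbb T=\varnothing$, and (12) gives (e). Otherwise, maximality implies $\langle v_x,u\rangle>0$ for $x\in J$ and $\langle v_x,u\rangle<0$ for $x\in\mathbb T\setminus J$. By (F4), along some subsequence $T_{[Nt]}/\sqrt{2N\ell_N}\to-tu/\|u\|$ uniformly in $t$. Along it, eventually $I_{x,k}=\mathbb I\{x\in J\}$ for all $k$. By (12) the normalized error then tends to $-\|u\|$. The proof is complete. □

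Under (P1) the centered variables $\eta_x$ have disjoint supports. So the vectors $v_x$ are orthogonal and $\operatorname{rk}J=\sharp J$. This makes part (d) explicit.

**Corollary 3.** *Let $\mathbb X$ be finite, let (P1) hold, and let $\varepsilon_N\equiv0$. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\dots$ be the numbers $\sigma_x$, $x\in\mathbb T$, followed by zeros. If $K_N$ is nondecreasing and $K_N\asymp(\log N)^c$ with $c>0$, then a.s.*
$$\limsup_{N\to\infty}\sqrt{\frac N{K_N}}\,\big(\widehat{Err}_N-Err(f)\big)=\frac{\sigma_{(1)}+\dots+\sigma_{(2+[2/c])}}{\sqrt{2\pi}}.$$
*If $K_N$ is nondecreasing and $K_N\asymp N^c$ with $0<c<1$, the upper limit is $(\sigma_{(1)}+\sigma_{(2)})/\sqrt{2\pi}$.*

**Remark 5.** If $\mathbb T\ne\varnothing$, the constants in (a)–(d) are positive and finite. For positivity, take $h_1=-h_2$ proportional to some $v_x$ and the other $h_k$ zero in (a), a centered Gaussian $\mu$ in (b) and (c), and a single cell in (d). Since $R_N=Err(f)$ for large $N$,
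$$0<\limsup\,(\widehat{Err}_N-R_N)/\rho_N<\infty\quad\text{a.s.}$$
in all four regimes. So the rate in Corollary 1 is attained by the MDR algorithm itself.

**Remark 6.** If $\mathbb T=\varnothing$, parts (a)–(c) and (e) reduce to the usual law of the iterated logarithm with constant $\|v\|$. Under (P2), $\|v\|^2$ is the variance in [7, Corollary 3]. The entropy constraint in (c) is of the kind found by Donsker and Varadhan [12] in laws of the iterated logarithm for local times.
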